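# Optimal Acceleration for Compositions of Proximal Mappings, with Applications to Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many algorithms for split feasibility problems iterate a composition $W$ of simple nonexpansive mappings. For a general nonexpansive mapping with a fixed point, $n$ evaluations can guarantee a residual $\|x-Wx\|$ of order $1/n$ and no better. We prove that if $W$ is a composition of $m\ge3$ proximal mappings and has a fixed point, then a strongly convergent method attains the order $n^{-1-2/m}$, with a constant depending on $m$. In infinite-dimensional Hilbert spaces, this order is optimal among deterministic methods that evaluate only $W$. If the factors can be evaluated separately, the optimal order is $n^{-2}$. We also obtain an exponent greater than one for compositions of resolvents and firmly nonexpansive forward steps of angle-bounded operators, which need not be gradients. The results apply to split feasibility problems and variational inequalities with such data, and to cyclic projections.

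**Keywords:** split feasibility problem; proximal mapping; cyclic projections; angle-bounded operator; acceleration; oracle complexity

**MSC:** 47H05; 47H09; 47J25; 65K15; 68Q25

## 1. Introduction

Let $L:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Lx\in Q$. Byrne's CQ algorithm [2] iterates $P_C(I-\gamma L^*(I-P_Q)L)$, a composition of two mappings. Later, Takahashi, Xu and Yao [3] replaced $C$ and $Q$ by a set of zeros and a set of fixed points. In 2019, Suantai, Petrot and Suwannaprapa [4] studied the problem

$$x\in\Gamma:=\bigcap_{i=1}^NF(S_i)\cap(A+B)^{-1}0\cap L^{-1}F(T),\tag{1}$$

where $S_i$ and $T$ are nonexpansive, $A$ is inverse strongly monotone and $B$ is maximal monotone. They proved the convergence of Mann and viscosity iterations built on

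$$W=U_N\cdots U_1J^B_\lambda(I-\lambda A)\big(I-\gamma L^*(I-T)L\big),\qquad U_i=(1-\kappa_i)I+\kappa_iS_i.\tag{2}$$

Their theorems give no rates, and speed is examined through iteration counts in examples. In those examples, every factor of (2) is a proximal mapping. This suggests a question: *how small can the residual $\|x-Wx\|$ be made with $n$ evaluations of a composition of $m$ proximal mappings?*

The answer is known in two extreme cases. If $W$ is merely nonexpansive, Halpern's iteration gives $O(1/n)$ [5,6]. Park and Ryu [7] proved that no deterministic method does better; see also [8] for methods that use derivatives. If $m=2$, then $W$ is a proximal gradient step for a convex function, and methods of Nesterov type give $O(n^{-2})$ [9,10]. This is also optimal [11].

Nesterov's acceleration rests on an objective function. For $m\ge3$, however, Baillon, Combettes and Cominetti [12] showed that the cycles of periodic projections are not the constrained minimizers of any function independent of the sets. The plain iteration has residual $o(1/n)$ for linear subspaces [13] and $o(n^{-1/2})$ for intersecting convex sets [14]. To our knowledge, no method was known to achieve an exponent greater than one for three general convex sets. Acceleration based on the shape of the spectrum is available without an objective function, but its guarantees for nonlinear problems are local [15].

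In this paper we prove the following global results for mappings $W$ that have a fixed point. The lower bounds concern deterministic methods in infinite-dimensional spaces.

* For compositions of $m\ge3$ proximal mappings, the optimal order with $n$ evaluations of $W$ is exactly $n^{-1-2/m}$ (Theorems 1 and 4). These exponents interpolate between those of Nesterov and Halpern.
* Acceleration needs no convex function at all. For the $K$-sectorial mappings of Section 2, which arise from angle-bounded operators, the order $n^{-1-c_0/K}$ is attainable with an absolute constant $c_0>0$ (Theorem 2). For $K\ge3$, no exponent above $1+2/\lfloor K\rfloor$ is possible.
* If the $m$ proximal factors can be evaluated separately, the optimal order is $n^{-2}$ (Theorems 3 and 4).

The first two results come from the iteration

$$x_n=x_0-\sum_{j=0}^{n-1}\tau_{n-j}(x_j-Vx_j),\qquad \tau_j=1-\theta+\theta\binom{j+a}{j},\tag{3}$$

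where $V$ is a viscosity regularization of $W$. For $a=0$, this is Picard's iteration. For $a=\theta=1$, it is the inertial iteration $x_{n+1}=2Vx_n-Vx_{n-1}$. For $m$ proximal factors we take $a=2/m$ and $\theta=1/m$.

Several of our tools have earlier sources. The binomial weights are those of discrete fractional integration [16]. Testing a subgradient inequality against a convolution, and factoring the resulting multiplier, are ideas of Zames and Falb [17]; such multipliers were applied to optimization in [18]. Our outer recursion is modeled on multigrid cycles and recursive regularization [19]. The lower bound combines a resisting oracle [7,11], Szegő's inequality for polynomials at a corner [20], and the extremal products of projections described in [21].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $F(W)$ is the fixed point set of $W:H\to H$, and $J^B_\lambda=(I+\lambda B)^{-1}$. We write

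$$G=I-W,\qquad D(x,y)=\|x-y\|^2-\|Wx-Wy\|^2.$$

The mapping $W$ is called

(i) *nonexpansive* if $D\ge0$, and *firmly nonexpansive* if $D(x,y)\ge\|Gx-Gy\|^2$ for all $x,y$;

(ii) *proximal* if $W=(I+\partial h)^{-1}$ for a proper, lower semicontinuous, convex function $h$;

(iii) *$K$-sectorial*, where $K\ge1$, if it is nonexpansive and

$$\langle Gx-Gz,y-z\rangle\le\tfrac K2\big(D(x,z)+D(y,z)\big),\qquad\forall x,y,z\in H.\tag{4}$$

An operator $A$ is *$\beta$-inverse strongly monotone* ($\beta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$. A monotone operator is *$\sigma$-angle-bounded* [22,23] if any three points $(x,x^*),(y,y^*),(z,z^*)$ of its graph satisfy

$$\langle x^*-y^*,y-z\rangle\le\sigma\langle x^*-z^*,x-z\rangle.\tag{5}$$

We always take $\sigma\ge1$. For $\sigma=1$, condition (5) is 3-cyclic monotonicity, so it holds for subdifferentials.

**Lemma 1.** *The following facts are known.*

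*(i) [24] A mapping is proximal if and only if it is nonexpansive and is the gradient of a convex function.*

*(ii) [25] If $W$ is nonexpansive and $F(W)\neq\emptyset$, then the solution $z$ of $Gz+\mu(z-u)=0$ converges strongly to $P_{F(W)}u$ as $\mu\downarrow0$.*

*(iii) [9] Let $h$ be proper, lower semicontinuous and convex, let $f$ be convex with a nonexpansive gradient, and let $v^*$ minimize $h+f$. Starting from $v^0$, FISTA uses $k$ evaluations of $\nabla f$ and of $(I+\partial h)^{-1}$ to find a point whose objective gap is at most $2\|v^0-v^*\|^2/(k+1)^2$.*

**Lemma 2.** *(i) If $B$ is maximal monotone and $\sigma$-angle-bounded, then $J^B_\lambda$ is $\sigma$-sectorial. In particular, proximal mappings are $1$-sectorial.*

*(ii) If $A$ is $\beta$-ism and $\sigma$-angle-bounded, and $0<\lambda\le\beta$, then $I-\lambda A$ is firmly nonexpansive and $2\sigma$-sectorial.*

*(iii) A composition of $m$ firmly nonexpansive $K$-sectorial mappings is $(K+m-1)$-sectorial.*

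**Proof.** Adding $\langle y^*-z^*,y-z\rangle\ge0$ to both sides of (5) gives

$$\langle x^*-z^*,y-z\rangle\le\sigma\big(\langle x^*-z^*,x-z\rangle+\langle y^*-z^*,y-z\rangle\big).\tag{6}$$

(i) Let $W=J^B_\lambda$, so that $Gx\in\lambda B(Wx)$. Split $y-z=(Wy-Wz)+(Gy-Gz)$ in the left side of (4). Apply (6) to the first term and Young's inequality to the second. The claim follows from $D(x,z)=2\langle Gx-Gz,Wx-Wz\rangle+\|Gx-Gz\|^2$.

(ii) For $G=\lambda A$ we have $D(x,z)\ge\langle Gx-Gz,x-z\rangle\ge\|Gx-Gz\|^2$. Now use (6).

(iii) Let $u_i$ be the difference of the images of $x$ and $z$ after $i$ factors, and define $v_i$ likewise for $y$ and $z$. Then

$$\langle u_0-u_m,v_0\rangle=\sum_i\langle u_{i-1}-u_i,v_{i-1}\rangle+\sum_{j<i}\langle u_{i-1}-u_i,v_{j-1}-v_j\rangle .$$

By (4) and telescoping, the first sum is at most $\frac K2(D(x,z)+D(y,z))$. By Young's inequality and firm nonexpansiveness, the second is at most $\frac{m-1}2(D(x,z)+D(y,z))$. □

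A real power series $M=\sum_{j\ge0}M_j\zeta^j$ acts on sequences $v=(v_n)_{n\ge0}$ by $(Mv)_n=\sum_{j\le n}M_jv_{n-j}$. Terms with negative index are zero. We write

$$\Delta=1-\zeta,\qquad\mathbf 1=(1,1,\dots),\qquad\langle v,w\rangle_k=\sum_{n=0}^{k-1}\langle v_n,w_n\rangle,\qquad\|v\|_k^2=\langle v,v\rangle_k .$$

Telescoping gives

$$\langle\Delta v,v\rangle_k-\tfrac12\|\Delta v\|_k^2=\tfrac12\|v_{k-1}\|^2.\tag{7}$$

For $0<a<1$ and $0<\theta\le1$, put

$$M_{a,\theta}=\big(1-\theta+\theta\Delta^{-a}\big)^{-1}.$$

Thus $M_{a,1}=\Delta^a$, and the weights $\tau_j$ in (3) are the coefficients of $(M_{a,\theta}\Delta)^{-1}$.

**Lemma 3.** *Let $M=M_{a,\theta}$. Then $M=1-\sum_{j\ge1}c_j\zeta^j$ with $c_j\ge0$ and $\sum_jc_j=1$. The sequence $b=M\mathbf 1$ is nonincreasing, and*

$$(1-a)(n+1)^{-a}\le b_n\le\theta^{-1}(n+1)^{-a},\qquad\langle v,Mv\rangle_k\ge(1-a)k^{-a}\|v\|_k^2.$$

**Proof.** The series $\phi=1-\Delta^a$ has nonnegative coefficients and no constant term, and

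$$M=1-\frac{\theta\phi}{1-(1-\theta)\phi},\qquad\frac M\Delta=\frac{\Delta^{a-1}}{1-(1-\theta)\phi}.$$

The first identity gives $c_j\ge0$. The second, together with $1-a/j\ge(1-1/j)^a$, gives

$$b_n\ge\prod_{j=1}^n(1-a/j)\ge(1-a)(n+1)^{-a}.$$

The coefficients of $M^{-1}$ are nonnegative and have partial sums $\tau_n$. Since $M^{-1}b=\mathbf 1$ and $b$ is nonincreasing, we get $\tau_nb_n\le1$. Also, $\tau_n\ge\theta\prod_{j=1}^n(1+a/j)\ge\theta(n+1)^a$. This proves the upper bound, and hence $\sum_jc_j=1$. Finally, $\langle v,\zeta^jv\rangle_k$ is at most $\|v\|_k^2$ and vanishes for $j\ge k$. Therefore $\langle v,Mv\rangle_k\ge b_{k-1}\|v\|_k^2$. □

## 3. Main Results

For a starting point $x_0$ and a nonexpansive mapping $W$ with $F(W)\ne\emptyset$, write $\bar x=P_{F(W)}x_0$ and $R=\|x_0-\bar x\|$. We say that a class of nonexpansive mappings **admits the rate $s$** if there are a constant $C$ and a deterministic method with the following property. For every such $W$ in the class and every $x_0$, the method computes $\hat x_n$ from at most $n$ evaluations, and

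$$\hat x_n\to\bar x,\qquad\|\hat x_n-\bar x\|\le2R,\qquad\|\hat x_n-W\hat x_n\|\le CRn^{-s}\quad(n\ge1).\tag{8}$$

In this section, $C$ denotes constants that depend only on the parameters of the class. Our methods form only affine combinations with predetermined coefficients, and they do not use $R$.

### 3.1. The Algorithm

For $\mu>0$ and $u\in H$, define

$$V=V_{\mu,u}=\frac{W+\mu u}{1+\mu},\qquad G_{\mu,u}x=Gx+\mu(x-u)=(1+\mu)(x-Vx).$$

The contraction $V$ has a unique fixed point $z_{\mu,u}$. Since $G$ is monotone,

$$\|x-z_{\mu,u}\|\le\mu^{-1}\|G_{\mu,u}x\|.\tag{9}$$

A **corrector of order $s$** is a procedure that improves (9) by a fixed factor. Given $\mu\in(0,1)$ and $u,x\in H$, it uses at most $C\mu^{-1/s}$ evaluations and returns a point $x^+$ with

$$\|x^+-z_{\mu,u}\|\le\frac{\|x-Vx\|}{450\,\mu}.\tag{10}$$

**Lemma 4.** *A class that has a corrector of order $s\in[1,2]$ admits the rate $s$.*

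**Proof.** We use the following observation twice. If a monotone operator $\mathcal G$ vanishes at $z$, and $\mathcal Gx'+\nu(x'-x)=0$ with $\nu>0$, then $\langle x-x',x'-z\rangle\ge0$. Hence $x'$ lies in the ball with diameter $[x,z]$.

First, we construct procedures $\mathcal A_{\mu,u}$ such that

$$\|G_{\mu,u}\mathcal A_{\mu,u}(x)\|\le\tfrac\mu2\|x-z_{\mu,u}\|.\tag{11}$$

For $\mu\ge1$, take $\mathcal A_{\mu,u}=V^3$. This works because $G_{\mu,u}$ is $(2+\mu)$-Lipschitz and $(2+\mu)(1+\mu)^{-3}\le\mu/2$.

Let $\mu<1$, and suppose that the procedures with parameter $8\mu$ are available. Put $u'=(u+7x)/8$ and $\mathcal S(x)=\mathcal A_{8\mu,u'}(x)$, and let $d=\|x-z_{\mu,u}\|$. Since $G_{8\mu,u'}=G_{\mu,u}+7\mu(\cdot-x)$, the observation gives $\|x-z_{8\mu,u'}\|\le d$. By (11) and (9),

$$\|G_{8\mu,u'}\mathcal S(x)\|\le4\mu d,\qquad\|\mathcal S(x)-x\|\le\tfrac32d.$$

Hence $\|G_{\mu,u}\mathcal S(x)\|\le15\mu\|x-z_{\mu,u}\|$ for every $x$. Define $\mathcal A_{\mu,u}$ by applying $\mathcal S$, then the corrector, and then $\mathcal S$ again. Since $15^2/450=1/2$, inequality (11) holds.

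The number of evaluations satisfies $\mathrm{cost}(\mu)\le2\,\mathrm{cost}(8\mu)+C\mu^{-1/s}$. As $2\cdot8^{-1/s}\le2^{-1/2}$, induction gives

$$\mathrm{cost}(\mu)\le C\mu^{-1/s},\qquad0<\mu<8.\tag{12}$$

Next, let $p_0=z_0=x_0$. For $j\ge1$, put $\mu_j=2^{-j}$, $z_j=z_{\mu_j,x_0}$ and $p_j=\mathcal A_{\mu_j,x_0}(p_{j-1})$. All the points $z_j$ lie in the ball with diameter $[x_0,\bar x]$, and $z_j\to\bar x$ by Lemma 1(ii). By (9) and (11),

$$\|p_j-z_j\|\le\tfrac12\big(\|p_{j-1}-z_{j-1}\|+\|z_{j-1}-z_j\|\big).$$

It follows that $\|p_j-z_j\|\le R$ and $p_j\to\bar x$. In particular, $p_j$ is within $2R$ of both $x_0$ and $\bar x$. Using (11) again, we get $\|Gp_j\|\le3\cdot2^{-j}R$.

By (12), computing $p_j$ takes at most $C2^{j/s}$ evaluations in total. Let $\hat x_n$ be the last $p_j$ completed within $n$ evaluations. Then $n<C2^{(j+1)/s}$, and (8) follows. □

We now give a condition under which (3) is a corrector. Fix parameters with

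$$0<a<1,\qquad0<\theta\le1,\qquad q\ge0,\qquad a+2q<1,\qquad\text{and either }q=0\text{ or }\theta=1,$$

and put $M=M_{a,\theta}$. The condition is as follows.

**(H)** For all $\mu\in(0,1)$, all $u,z\in H$, every sequence $(x_n)$ in $H$ and every $k\ge1$, the increments $y_n=Vx_n-Vz$ and $g_n=x_n-z-y_n$ satisfy

$$\langle\Delta^qg,M\Delta^qy\rangle_k+\tfrac12\|\Delta^qg\|_k^2\ge\mu\langle\Delta^qy,M\Delta^qy\rangle_k .$$

The right side is nonnegative by Lemma 3.

**Lemma 5.** *Assume (H). Let $\mu\in(0,1)$ and $\ell=\lceil\mu^{-1/(1+a)}\rceil$. Then iteration (3) satisfies*

$$\Big\|\frac1k\sum_{n<k}Vx_n-z_{\mu,u}\Big\|^2\le C\Big(\frac\ell k\Big)^{1-a-2q}\,\frac{\|x_0-Vx_0\|^2}{\mu^2},\tag{13}$$

*where $C$ depends only on $a,\theta,q$. Taking $k$ to be a large fixed multiple of $\ell$ therefore gives a corrector of order $1+a$.*

**Proof.** Put $r_n=x_n-Vx_n$, $\rho=\|r_0\|$ and $Y=\Delta^{q-1}r$. Since $\tau_0=1$, iteration (3) says that $(Vx_n-x_0)_n=-(M\Delta)^{-1}r$. Thus

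$$M\Delta^q(Vx_n-x_0)_n=-Y,\qquad\Delta^qr=\Delta Y.\tag{14}$$

Let $\alpha=\Delta^q\mathbf 1$, $\bar\alpha_n=\alpha_0+\dots+\alpha_n$ and $b=M\Delta^q\mathbf 1$. Our restriction on the parameters gives $M\Delta^q=M_{a+q,\theta}$. By Lemma 3, $b$ is nonincreasing, $b_0=\alpha_0=1$, and

$$0<\alpha_n\le(n+1)^{-q},\qquad0<b_n\le\theta^{-1}(n+1)^{-a-q}.\tag{15}$$

First, we apply (H) with $z=x_0$. Put $Z_n=Y_n-\bar\alpha_nr_0$. By (14), we have $\Delta^qg=\Delta Z$ and $M\Delta^qy=-Z-(\bar\alpha-b)r_0$. Hence (7) gives, for every $j\ge1$,

$$\tfrac12\|Z_{j-1}\|^2\le-\sum_{n<j}(\bar\alpha_n-b_n)\langle Z_n-Z_{n-1},r_0\rangle\le2\bar\alpha_{j-1}\rho\max_{n<j}\|Z_n\|.$$

The last step is summation by parts, using that $\bar\alpha-b$ is nonnegative and nondecreasing. Applying this at an index where the maximum is attained gives $\|Z_n\|\le4\bar\alpha_n\rho$. Therefore

$$\|Y_n\|\le5\bar\alpha_n\rho.\tag{16}$$

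Next, we apply (H) with $z=z_{\mu,u}$, and put $e=x_0-z$. Now $g=r$ and $M\Delta^qy=be-Y$, so

$$\tfrac12\|Y_{j-1}\|^2+\mu\langle\Delta^qy,M\Delta^qy\rangle_j\le\sum_{n<j}b_n\langle Y_n-Y_{n-1},e\rangle.\tag{17}$$

Let $Y^*=\max_{n<k}\|Y_n\|$, $t_n=\min\{5\bar\alpha_n\rho,Y^*\}$ and $t_{-1}=0$. By (16), $\|Y_n\|\le t_n$ for $n<k$. For $j\le k$, we sum by parts, insert this bound, and sum by parts again. The right side of (17) is then at most

$$\|e\|\sum_{n<j}b_n(t_n-t_{n-1})\le\|e\|\Big(5\rho\sum_{n<\ell}b_n\alpha_n+b_\ell Y^*\Big).$$

By (9), $\|e\|\le2\rho/\mu\le2\rho\ell^{1+a}$. Together with (15), this bounds the last expression by $C(\xi^2+\xi Y^*)$, where $\xi=\rho\ell^{1-q}$.

Taking the maximum over $j\le k$ in (17) now gives $Y^*\le C\xi$. Then (17) with $j=k$, and Lemma 3, give

$$\mu k^{-a}\|\Delta^qy\|_k^2\le C\rho^2\ell^{2-2q}.$$

Finally, the first $k$ coefficients of $\Delta^{-q}$ are nonnegative and have sum $\prod_{j=1}^{k-1}(1+q/j)\le Ck^q$. Hence $\|y\|_k\le Ck^q\|\Delta^qy\|_k$. The left side of (13) is at most $\|y\|_k^2/k$, and so it is at most $Ck^{a+2q-1}\rho^2\ell^{2-2q}/\mu$. Since $\ell^{1+a}\le4/\mu$, this proves (13). □

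### 3.2. Strong Convergence Theorems

**Theorem 1.** *Let $m\ge3$. The class of compositions $W=W_m\cdots W_1$ of $m$ proximal mappings admits the rate $1+2/m$, using evaluations of $W$ only.*

**Proof.** By Lemmas 4 and 5, it suffices to verify (H) with $a=2/m$, $\theta=1/m$ and $q=0$. Fix $z$ and $(x_n)$, and put $y'_n=Wx_n-Wz$ and $g'_n=x_n-z-y'_n$. We first prove that

$$\langle g',My'\rangle_k+\tfrac12\|g'\|_k^2\ge0.\tag{18}$$

Write $W_i=(I+\partial h_i)^{-1}$. For $0\le i\le m$, let $z^i=W_i\cdots W_1z$ and $v^i_n=W_i\cdots W_1x_n-z^i$. For $i\ge1$, the function

$$\tilde h_i(v)=h_i(z^i+v)-h_i(z^i)-\langle z^{i-1}-z^i,v\rangle$$

is convex and nonnegative, and it vanishes at $0$. Moreover, $v^{i-1}_n-v^i_n\in\partial\tilde h_i(v^i_n)$. Lemma 3 gives $(Mv)_n=\sum_{j\ge1}c_j(v_n-v_{n-j})$, and therefore

$$\langle v^{i-1}-v^i,Mv^i\rangle_k\ge\sum_{j\ge1}c_j\sum_{n<k}\big(\tilde h_i(v^i_n)-\tilde h_i(v^i_{n-j})\big)\ge0.$$

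We sum over $i$ and use $v^0=v^m+g'$. With $w^i=Mv^i$ for $1\le i\le m$, this yields

$$\langle g',w^1\rangle_k\ge\sum_{\mathrm{cyc}}\langle v^i-v^{i-1},w^i\rangle_k ,$$

where in a cyclic sum the index $0$ is read as $m$. Put $f^i=\Delta^{-a}w^i$, so that $v^i=(1-\theta)w^i+\theta f^i$. Then

$$\langle g',w^1\rangle_k\ge\frac{1-\theta}2\sum_{\mathrm{cyc}}\|w^i-w^{i-1}\|_k^2+\theta\sum_{\mathrm{cyc}}\langle f^i-f^{i-1},\Delta^af^i\rangle_k.\tag{19}$$

We claim that the last sum is nonnegative. It is unchanged if we set $f^i_n=0$ for $n\ge k$ and sum over all $n$. Complexify $H$, and apply Parseval's identity in $n\in\mathbb Z$ and in $i\in\mathbb Z/m\mathbb Z$. The sum becomes an integral of squared norms multiplied by the numbers

$$\operatorname{Re}\Big[(1-\omega)\,\overline{(1-\zeta)^{a}}\Big],\qquad\omega^m=1,\quad|\zeta|=1.$$

For $\omega\ne1$ and $\zeta\neq1$, we have

$$|\arg(1-\omega)|\le\frac\pi2-\frac\pi m,\qquad|\arg(1-\zeta)^a|\le\frac{a\pi}2=\frac\pi m.$$

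So these numbers are nonnegative, which proves the claim. This is the step that determines the exponent.

The cyclic differences $w^i-w^{i-1}$ add up to zero. By the Cauchy–Schwarz inequality, the sum of their squared norms is at least $\frac m{m-1}\|w^1-w^m\|_k^2$. Since $1-\theta=(m-1)/m$, inequality (19) gives $\langle g',w^1\rangle_k\ge\frac12\|w^1-w^m\|_k^2$. As $w^m=My'$, we obtain

$$\langle g',My'\rangle_k\ge\tfrac12\|w^1-w^m\|_k^2-\langle g',w^1-w^m\rangle_k\ge-\tfrac12\|g'\|_k^2,$$

which is (18).

The increments $y,g$ of $V$ satisfy $y'=(1+\mu)y$ and $g'=g-\mu y$. Nonexpansiveness of $W$ gives $2\langle g',y'\rangle_k\ge-\|g'\|_k^2$, so

$$\|g\|_k^2\ge\|g'\|_k^2+\frac{2\mu}{1+\mu}\langle g',y'\rangle_k\ge\frac{\|g'\|_k^2}{1+\mu}.$$

Dividing (18) by $1+\mu$ now gives $\langle g-\mu y,My\rangle_k+\frac12\|g\|_k^2\ge0$. This is (H). □

In the next theorem there are no convex functions, and only the three-point inequality (4) is available.

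**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $K\ge1$, the class of $K$-sectorial mappings admits the rate $1+c_0/K$.*

**Proof.** Let $W$ be $K$-sectorial and put $J=\frac34I+\frac14W$. Since $I-J=G/4$, it suffices to verify (H) for $J$. We take

$$a=c_0/K\le\tfrac14,\qquad\theta=1,\qquad q=\tfrac14-\tfrac a2,\qquad p=a+q=\tfrac14+\tfrac a2 .$$

Put $y_n=Jx_n-Jz$ and $g_n=x_n-z-y_n$. The increments of $(J+\mu u)/(1+\mu)$ are $y/(1+\mu)$ and $g+\mu y/(1+\mu)$. Hence (H) will follow from

$$\langle\Delta^qg,\Delta^py\rangle_k\ge0.\tag{20}$$

For all indices $i,j,l$, we have

$$4\langle g_i-g_l,y_i-y_l\rangle=\tfrac12D(x_i,x_l)+\tfrac14\|Gx_i-Gx_l\|^2\ge0.$$

Thus (4) and Young's inequality give

$$\langle g_i-g_l,y_j-y_l\rangle\le K\big(\langle g_i-g_l,y_i-y_l\rangle+\langle g_j-g_l,y_j-y_l\rangle\big).\tag{21}$$

Negative indices are included by setting $x_n=z$ for $n<0$.

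First, we pass to a sum over all integers. By the contraction principle, $J$ is onto. We may therefore change the points $x_n$ with $n\ge k$ so that $(\Delta^py)_n=0$ for $n\ge k$. This does not affect (20). The coefficients of $\Delta^{-p}$ are $O(n^{p-1})$ and $p<1/2$, so $y$ is square summable. So is $g$, because $\|g_n\|\le\frac12\|x_n-z\|\le\|y_n\|$. The left side of (20) now equals

$$\sum_{h\in\mathbb Z\setminus\{0\}}d_h\psi(h),\qquad\text{where }\ \psi(h)=\sum_{n\in\mathbb Z}\langle g_n,y_n-y_{n-h}\rangle$$

and $(1-\zeta)^p(1-\zeta^{-1})^q=\sum_{h\ne0}d_h(1-\zeta^h)$ on the unit circle.

The Vandermonde–Gauss summation formula gives $d_h=(-1)^{h+1}\binom{1/2}{q+h}$. By Euler's reflection formula, for $h\ge1$ we have $d_h=\varphi_h(p)$ and $d_{-h}=\varphi_h(q)$, where

$$\varphi_h(t)=\frac{\sin\pi t}\pi\int_0^1v^{h-t-1}(1-v)^{1/2}\,dv .$$

For $t\in[\frac18,\frac38]$, the usual estimates of the beta integral give $\varphi_h(t)\ge C_1^{-1}h^{-3/2}$ and $|\varphi_h'(t)|\le C_1h^{-3/2}$, with an absolute constant $C_1$. Hence

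$$d_h\ge C_1^{-1}h^{-3/2},\qquad|d_h-d_{-h}|\le C_1a\,h^{-3/2}\qquad(h\ge1).\tag{22}$$

Next, we control $\psi$ by its even part. Regard $g$ and $y$ as step functions on $\mathbb R$, and put

$$\psi(t)=\int_{\mathbb R}\langle g(v),y(v)-y(v-t)\rangle\,dv.$$

This is the piecewise linear interpolant of the numbers $\psi(h)$. It is bounded, and $\psi(0)=0$. Moreover,

$$\chi(t):=\psi(t)+\psi(-t)=\int_{\mathbb R}\langle g(v)-g(v-t),y(v)-y(v-t)\rangle\,dv\ge0.$$

Apply (21) with $(i,j,l)=(\lfloor v\rfloor,\lfloor v-2t\rfloor,\lfloor v-t\rfloor)$ and integrate in $v$. We obtain

$$2\psi(t)\le\psi(2t)+2K\chi(t),\qquad t\in\mathbb R.$$

The same inequality then holds for $\psi_+=\max\{\psi,0\}$. Integrate it against $|t|^{-3/2}$, noting that all the integrals are finite. This gives

$$(2-\sqrt2)\int_{\mathbb R}\psi_+(t)|t|^{-3/2}dt\le2K\int_{\mathbb R}\chi(t)|t|^{-3/2}dt.$$

Since $\chi\ge0$, we have $|\psi(t)|\le\psi_+(t)+\psi_+(-t)$. For a piecewise linear function $f$ with integer nodes and $f(0)=0$, the quantities $\int|f(t)||t|^{-3/2}dt$ and $\sum_{h\neq0}|f(h)||h|^{-3/2}$ are comparable up to absolute constants. Consequently, for an absolute constant $C_2$,

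$$\sum_{h\ge1}h^{-3/2}|\psi(-h)|\le C_2K\sum_{h\ge1}h^{-3/2}\chi(h).\tag{23}$$

Finally, (22) and (23) give

$$\sum_{h\ne0}d_h\psi(h)=\sum_{h\ge1}\big(d_h\chi(h)-(d_h-d_{-h})\psi(-h)\big)\ge\big(C_1^{-1}-C_1C_2aK\big)\sum_{h\ge1}h^{-3/2}\chi(h).$$

This is nonnegative for $c_0=\min\{1/4,\,C_1^{-2}C_2^{-1}\}$, which proves (20). □

We next allow the factors to be called at unrelated points. In this case, one *evaluation* means one call to each factor.

**Theorem 3.** *Let $m\ge3$. If the factors can be evaluated separately, then the class of compositions of $m$ proximal mappings admits the rate $2$.*

**Proof.** By Lemma 4, it suffices to construct a corrector of order $2$. Let $W_i=(I+\partial h_i)^{-1}$, $0<\mu<1$ and $\vartheta=1/(1+\mu)$. On $H^m$, define

$$h(v)=\sum_ih_i(v_i),\qquad\Lambda v=(v_1-\vartheta v_m,\ v_2-v_1,\ \dots,\ v_m-v_{m-1}),\qquad c=((1-\vartheta)u,0,\dots,0).$$

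The vector $v(x)=(W_1x,W_2W_1x,\dots,Wx)$ satisfies

$$(x-Vx,0,\dots,0)\in\partial h(v(x))+\Lambda v(x)-c.\tag{24}$$

Let $E=(\Lambda+\Lambda^*)/4$ and $|v|^2=\langle Ev,v\rangle$. Then $\|E\|\le1$, and

$$4|v|^2=\|\Lambda v\|^2+(1-\vartheta^2)\|v_m\|^2,\qquad\langle\Lambda v,w\rangle=\sum_i\langle(\Lambda v)_i,w_i-w_m\rangle+(1-\vartheta)\langle v_m,w_m\rangle .$$

Since $\|w_i-w_m\|\le\sqrt m\,\|\Lambda w\|$ and $1-\vartheta^2\ge1-\vartheta\ge\mu/2$, these identities give

$$\mu\|v\|^2\le C|v|^2,\qquad\langle\Lambda v,w\rangle\le C|v||w|,\qquad\langle\Lambda v,v\rangle=2|v|^2.\tag{25}$$

Put $v^0=v(x)$, $v^*=v(z_{\mu,u})$ and $\delta=|v^0-v^*|$. By (24) and monotonicity, $2\delta^2\le\|x-Vx\|\,\|v^0-v^*\|$. Hence $\delta\le C\mu^{-1/2}\|x-Vx\|$.

If $|v-v^*|\le\eta\delta$, then $x^+=\vartheta v_m+(1-\vartheta)u$ satisfies $\|x^+-z_{\mu,u}\|\le C\eta\|x-Vx\|/\mu$. It is therefore enough to find such a point $v$, for a small $\eta=\eta(m)$, with $C\mu^{-1/2}$ evaluations.

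We use Peaceman–Rachford splitting [26] in the norm $|\cdot|$. Define

$$\Pi w=\operatorname*{argmin}_v\big\{h(v)+\tfrac12|v-w|^2\big\},\qquad\mathcal Bv=E^{-1}(\Lambda v-c),\qquad\mathcal R=(I-\mathcal B)(I+\mathcal B)^{-1}.$$

The mappings $\Pi$ and $2\Pi-I$ are nonexpansive for $|\cdot|$. By (25), the operator $\mathcal B_0=E^{-1}\Lambda$ satisfies

$$|\mathcal B_0v|\le C|v|,\qquad|v-\mathcal B_0v|^2=|v+\mathcal B_0v|^2-8|v|^2.$$

So $\mathcal R$ is a contraction with a constant $\varkappa<1$ depending only on $m$. Computing $\mathcal R$ involves only scalar $m\times m$ matrices and costs no evaluations. By (24), the point $w^*=v^*-\mathcal Bv^*$ satisfies $\Pi w^*=v^*$ and $\mathcal R(2\Pi-I)w^*=w^*$.

Let $0<\varepsilon\le(1-\varkappa)/4$. Let $\tilde\Pi w$ be the result of $\lceil C\varepsilon^{-1}\mu^{-1/2}\rceil$ steps of FISTA, started at $v^0$, for the problem defining $\Pi w$. Each step costs one evaluation. Lemma 1(iii), strong convexity with respect to $|\cdot|$, and (25) give

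$$|\tilde\Pi w-\Pi w|\le\varepsilon|v^0-\Pi w|\le\varepsilon\big(\delta+|w-w^*|\big).$$

Set $w^0=v^0-\mathcal Bv^0$ and $w^{j+1}=\mathcal R(2\tilde\Pi w^j-w^j)$. Then $|w^0-w^*|\le C\delta$ and

$$|w^{j+1}-w^*|\le\tfrac{1+\varkappa}2|w^j-w^*|+2\varepsilon\delta.$$

It follows that $|\tilde\Pi w^j-v^*|\le C\big((\frac{1+\varkappa}2)^j+\varepsilon\big)\delta$. This is at most $\eta\delta$ for suitable $j$ and $\varepsilon$ depending only on $m$. □

### 3.3. Optimality of the Rates

Part (ii) below is essentially the classical bound of [11]. It is included for completeness.

**Theorem 4.** *Let $H$ be infinite-dimensional, $x_0\in H$, $m\ge3$ and $n\ge1$.*

*(i) For every deterministic method that evaluates $W$ at $n$ adaptively chosen points and returns $\hat x$, there are closed affine subspaces $C_1,\dots,C_m$, with a common point at distance $1$ from $x_0$, such that $W=P_{C_m}\cdots P_{C_1}$ satisfies*

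$$\|\hat x-W\hat x\|\ge c(m)\,n^{-1-2/m},\qquad c(m)>0.$$

*(ii) For every deterministic method that calls each factor $n$ times, there are $m$ proximal mappings, with a common fixed point at distance $1$ from $x_0$, such that $\|\hat x-W\hat x\|\ge\frac12(n+1)^{-2}$.*

**Proof.** We may assume that $x_0=0$. Put $s=1+2/m$, $\omega=e^{2\pi\mathrm i/m}$ and $\lambda(t)=1-(1-t+t\omega)^m$.

First, we show that every complex polynomial $f$ of degree at most $n+1$ satisfies

$$|f'(0)|\le E_n\max_{0\le t\le1}|f(\lambda(t))|,\qquad E_n=Cn^s.\tag{26}$$

Normalize the maximum to be $1$. The polynomial $\tilde f(v)=f(1-(1-v)^m)$ has degree at most $d=m(n+1)$. It is bounded by $1$ whenever $1-v$ lies on the boundary of the regular polygon with vertices $\omega^j$, and hence whenever $1-v$ lies inside it. The polygon has angle $\pi-2\pi/m$ at the vertex $1$. So, for some $r=r(m)>0$, we have $|\tilde f|\le1$ on the lens

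$$\Big|\arg\frac v{r-v}\Big|\le\frac\pi2-\frac\pi m.$$

Outside the lens, $w=v/(v-r)$ satisfies $|\arg w|<s\pi/2$. Thus $\Phi(v)=(1+w^{1/s})/(1-w^{1/s})$ maps the exterior of the lens conformally onto the exterior of the unit disc and fixes $\infty$. The maximum principle gives $|\tilde f|\le|\Phi|^d$ there. On the circle $|v|=\frac r2(2d)^{-s}$, it follows that

$$|\tilde f(v)|\le\Big(\frac{2d+1}{2d-1}\Big)^d\le3.$$

Cauchy's estimate and the identity $\tilde f'(0)=mf'(0)$ prove (26).

By finite-dimensional duality, the functional $f\mapsto f'(0)/E_n$ is a convex combination of unimodular multiples of evaluations at points $\lambda(t)$. Hence there are $t_1,\dots,t_l\in[0,1]$ and a probability vector $(\nu_j)$ such that, for all these polynomials,

$$|f'(0)|\le E_n\Big(\sum_j\nu_j|f(\lambda(t_j))|^2\Big)^{1/2}.\tag{27}$$

Next, we construct a model problem. Regard $\mathcal E=(\mathbb C^2)^l$ as a real Hilbert space, and define isometries $\iota_i:\mathbb C^l\to\mathcal E$ by

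$$\iota_iw=\big(\sqrt{1-t_j}\,w_j,\ \omega^{-i}\sqrt{t_j}\,w_j\big)_{j\le l},\qquad i=0,\dots,m.$$

Let $P_i=\iota_i\iota_i^*$ and $X=P_m\cdots P_1$. We have $\iota_0=\iota_m$ and $\iota_i^*\iota_{i-1}=\operatorname{diag}(1-t_j+t_j\omega)$. Therefore

$$(I-X)\iota_m=\iota_m\operatorname{diag}(\lambda(t_j)).$$

Let $\xi=\iota_m\big((\sqrt{\nu_j})_j\big)$, which is a unit vector. Put $b=(I-X)\xi$ and $\tilde Ww=Xw+b$. The real subspaces $\mathcal K_0=\{0\}$ and $\mathcal K_k=\operatorname{span}\{b,Xb,\dots,X^{k-1}b\}$ satisfy $\tilde W\mathcal K_{k-1}\subset\mathcal K_k$.

For $w\in\mathcal K_n$, we have $\tilde Ww-w=f(I-X)\xi$ for a polynomial $f$ with $\deg f\le n+1$ and $f'(0)=1$. By (27),

$$\|w-\tilde Ww\|\ge1/E_n,\qquad\forall w\in\mathcal K_n.\tag{28}$$

Finally, we embed the model in $H$. For a linear isometry $\Theta:\mathcal E\to H$, the affine subspaces $C_i=\Theta(\xi+\operatorname{ran}\iota_i)$ contain $\Theta\xi$, and $P_{C_m}\cdots P_{C_1}=\Theta\tilde W\Theta^*$. We choose $\Theta$ while the method runs.

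After the $k$th query $x_k$, define $\Theta$ isometrically on $\mathcal K_k\ominus\mathcal K_{k-1}$, with range orthogonal to $x_1,\dots,x_k$ and to $\Theta\mathcal K_{k-1}$. After the output, define it on $\mathcal K_n^\perp$, with range orthogonal to all queries, to $\hat x$ and to $\Theta\mathcal K_n$.

These choices ensure that $\Theta^*x_k\in\mathcal K_{k-1}$. So the answer $\Theta\tilde W\Theta^*x_k$ depends only on the part of $\Theta$ already defined. They also ensure that $\Theta^*\hat x\in\mathcal K_n$. By (28),

$$\|\hat x-W\hat x\|\ge\|\Theta^*\hat x-\tilde W\Theta^*\hat x\|\ge1/E_n.$$

This proves (i).

For (ii), take $\lambda(t)=t$. Markov's inequality gives (26) and (27) for real polynomials, with $E_n=2(n+1)^2$. Repeat the argument with $\mathcal E=\mathbb R^l$, $X=\operatorname{diag}(1-t_j)$ and $\xi=(\sqrt{\nu_j})_j$. The mapping $W_m=\Theta\tilde W\Theta^*$ is proximal by Lemma 1(i), and we take the other factors to be $I$. □

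**Remark 1.** By Lemma 2, a composition of $m$ projections is $m$-sectorial. Thus, for $K\ge3$ and infinite-dimensional $H$, the $K$-sectorial mappings admit no rate above $1+2/\lfloor K\rfloor$. The gain $c_0/K$ in Theorem 2 therefore has the correct order in $K$.

## 4. Some Deduced Results

We return to problem (1). Let $A$ be $\beta$-ism, $B$ maximal monotone, $L\neq0$, and $S_i$ and $T$ nonexpansive. We measure the violation of the constraints by

$$\operatorname{err}(x)=\max\Big\{\max_i\|x-S_ix\|,\ \|x-J^B_\lambda(x-\lambda Ax)\|,\ \|Lx-TLx\|\Big\}.$$

**Corollary 1.** *Suppose that $\Gamma\ne\emptyset$. Let $W$ be given by (2), with $0<\lambda\le\beta$, $0<\gamma\le1/(2\|L\|^2)$ and $0<\kappa_i\le1/2$. In each case below, there is a method whose output after $n$ evaluations satisfies*

$$\hat x_n\to P_\Gamma x_0,\qquad\|\hat x_n-W\hat x_n\|\le CRn^{-s},\qquad\operatorname{err}(\hat x_n)\le CRn^{-s/2},$$

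*where $R=\operatorname{dist}(x_0,\Gamma)$.*

*(i) If $A$, $B$, $I-T$ and all $I-S_i$ are subdifferentials of convex functions, then $s=1+2/(N+3)$ with evaluations of $W$, and $s=2$ with separate evaluations of its factors.*

*(ii) If these operators are $\sigma$-angle-bounded, then $s=1+c_0/(2\sigma+N+2)$ with evaluations of $W$.*

*The constant $C$ depends only on $N$, $\gamma$, the $\kappa_i$ and, in (ii), $\sigma$.*

**Proof.** The operators $I-S_i$ and $I-T$ are $\frac12$-ism. The operator $L^*(I-T)L$ is $1/(2\|L\|^2)$-ism, and it is a gradient, or $\sigma$-angle-bounded, whenever $I-T$ is. So all $N+3$ factors of $W$ are firmly nonexpansive. In case (i), they are proximal by Lemma 1(i). In case (ii), $W$ is $(2\sigma+N+2)$-sectorial by Lemma 2.

Group $J^B_\lambda(I-\lambda A)$ into one block, and write $W=X_{N+2}\cdots X_1$. Every block fixes every $z\in\Gamma$. For $x^i=X_i\cdots X_1x$, firm nonexpansiveness of the factors gives

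$$\sum_i\|x^i-x^{i-1}\|^2\le2D(x,z).$$

Moreover, $\|x-X_jx\|\le2\sum_{i\le j}\|x^i-x^{i-1}\|$. Expanding $\|X_1x-z\|^2$ gives $\frac\gamma2\|Lx-TLx\|^2\le D(x,z)$. Hence

$$\operatorname{err}(x)^2\le CD(x,z)\le2C\|x-z\|\,\|x-Wx\|.$$

In particular, $F(W)=\Gamma$. Now apply Theorems 1–3, and take $z=P_\Gamma x_0$. □

The hypotheses on the operators in case (i) cover the examples of [4]. Every composition of $N+3$ projections also has the form (2) under these hypotheses. To see this, take $L=I$, $\lambda=\beta=1$ and $\gamma=\kappa_i=1/2$. Let $T$ and the $S_i$ be reflections, let $I-A$ be a projection, and let $B$ be a normal cone operator. By Theorem 4, the exponent $1+2/(N+3)$ for $\|\hat x_n-W\hat x_n\|$ cannot be improved over this class by deterministic methods that evaluate only $W$.

The next result concerns a constant viscosity parameter, and it does not require $W$ to have a fixed point.

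**Corollary 2.** *Let $W$ be a composition of $m\ge3$ proximal mappings, and let $\alpha,\varepsilon\in(0,1/2)$. The distance to the solution of $x=\alpha u+(1-\alpha)Wx$ can be reduced by the factor $\varepsilon$ with at most $C(m)\,\alpha^{-m/(m+2)}\log(1/\varepsilon)$ evaluations of $W$.*

**Proof.** Put $\mu=\alpha/(1-\alpha)$. By (9) and (11), each application of $\mathcal A_{\mu,u}$ halves the distance. Its cost is given by (12) with $s=1+2/m$. □

For comparison, the contraction principle gives a bound of order $\alpha^{-1}\log(1/\varepsilon)$.

## 5. Applications

### 5.1. Variational Inequality Problem

Let $\Omega\subset H$ be nonempty, closed and convex. Consider the problem of finding $x\in\Omega$ such that

$$\langle Ax,y-x\rangle\ge0,\qquad\forall y\in\Omega.\tag{29}$$

**Theorem 5.** *Let $A:H\to H$ be $\ell$-Lipschitz and $\sigma$-angle-bounded, and suppose that (29) has a solution. Put $\beta=1/(4\sigma\ell)$ and $s=1+c_0/(2\sigma+1)$. Then there is a method satisfying (8) for $W=P_\Omega(I-\beta A)$, with $C=C(\sigma)$.*

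*If $A$ is also $\nu$-strongly monotone, then the distance to the solution can be reduced by a factor $\varepsilon\in(0,1/2)$ with at most $C(\sigma)(\ell/\nu)^{1/s}\log(1/\varepsilon)$ evaluations of $A$ and $P_\Omega$.*

**Proof.** Taking $y=z+(Ax-Az)/(2\ell)$ in (5) shows that $A$ is $\beta$-ism; compare [23]. By Lemma 2, $W$ is $(2\sigma+1)$-sectorial, and its fixed points are the solutions of (29). Theorem 2 gives the first claim.

In the strongly monotone case, $W$ is a contraction with constant $\sqrt{1-\beta\nu}$. Hence $\|x-\bar x\|\le2\|x-Wx\|/(\beta\nu)$. By (8), $C(\sigma)(\ell/\nu)^{1/s}$ evaluations halve the distance to $\bar x$. Restarting proves the second claim. □

Thus the cost is sublinear in the condition number $\ell/\nu$, although $A$ need be neither linear nor a gradient.

### 5.2. Cycles of Projections

Let $C_1,\dots,C_m$ be nonempty closed convex sets. The fixed points of $W=P_{C_m}\cdots P_{C_1}$ generate the cycles studied in [12]. Theorems 1, 3 and 4 give the following result at once.

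**Theorem 6.** *Let $m\ge3$, and suppose that a cycle exists; the sets need not intersect. Then (8) is attainable with $s=1+2/m$ using complete sweeps $W$, and with $s=2$ using the individual projections. The constant depends only on $m$. In infinite dimensions, the first exponent is optimal among deterministic methods that see only the results of complete sweeps.*

For three sets, for example, the optimal residual after $n$ sweeps has order $n^{-5/3}$.

## 6. Conclusions

For a composition of $m\ge3$ proximal mappings with a fixed point, the number of factors determines how much acceleration is possible. In infinite dimensions, the optimal deterministic order is $n^{-1-2/m}$ when only the composition is evaluated, and $n^{-2}$ when the factors are available separately. For operators that are not gradients, angle-boundedness is enough to improve on the exponent of Halpern's iteration.

The constants in our upper bounds are large, and we make no claim about practical performance. The exact exponent for $K$-sectorial mappings and lower bounds for randomized methods are not settled here.
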